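# Uniformity Testing for Rankings under the Ulam Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

Busa-Fekete, Fotakis and Zampetakis showed that, for large $m$, two rankings of $m$ items suffice to tell the uniform distribution from a Mallows model with unknown central ranking and any fixed spread $\phi<1$. Their model uses the Kendall distance. We ask what remains of this phenomenon under the Ulam distance, which charges one unit for moving an item any number of places. For $\phi$ bounded away from 1, we prove that the sample complexity is $\Theta(\max\{1,m^{3/8}\phi^{9/8}\})$. Thus a fixed spread requires $\Theta(m^{3/8})$ rankings, and the threshold for testing with two rankings is $\phi\asymp m^{-1/3}$. An optimal test counts collisions between rounded positions. The lower bound holds for all tests, and rests on a moment inequality for random permutations that can be applied recursively.

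## 1 Introduction

Before aggregating rankings, one wants evidence that they reflect a consensus at all. A standard formulation tests the uniform distribution against a Mallows model, in which a ranking $\pi$ has probability proportional to $\phi^{d(\pi,\pi_0)}$. When the central ranking $\pi_0$ is unknown, one sample is useless. Busa-Fekete, Fotakis and Zampetakis [6] found that a second sample settles the matter as soon as $1-\phi$ exceeds a constant multiple of $1/m$.

They define the model for a general distance $d$ and analyze the Kendall distance, under which long displacements are expensive. The Ulam distance describes a different kind of error. An item that is misfiled or overlooked may land anywhere, and the distance counts such items. How many rankings reveal a consensus under this noise, and when are two enough?

We answer both questions up to constant factors, for all spreads bounded away from 1:

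- We give a test that uses $O(\max\{1,m^{3/8}\phi^{9/8}\})$ samples and runs in nearly linear time (Section 4).
- We prove that every test needs this many samples (Section 5).
- Two samples give vanishing error if $\phi m^{1/3}\to0$. If $\phi m^{1/3}\to\infty$, they are asymptotically no better than guessing (Corollary 4).

For fixed $\phi$, a single sample would suffice if $\pi_0$ were known. The cost of $m^{3/8}$ is therefore due entirely to the unknown center.

## 2 Related Work

The closest work is [6], which gives upper bounds for the Kendall distance, with and without privacy. Other testing problems for that model are studied in [5, 20]. The Ulam distance is one of the classical metrics on rankings [10]. Irurozki, Calvo and Lozano [14] give algorithms for sampling and fitting its Mallows model, and Chakraborty, Das and Krauthgamer [8] study rank aggregation under it. We know of no earlier sample complexity bound for testing uniformity against this model.

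Pinsky [16, 17] considered one uniform permutation in which a random set of entries has been sorted. He showed that the sorting is undetectable if the set has size $o(m^{2/5})$, and detectable if it has size $m^{a}$ with $a>4/9$. In his problem the reference order is known. We use a planted model of this kind for comparison, but only in first moment estimates.

The Ulam model favors long increasing subsequences. The corresponding large deviations were found by Seppäläinen [19] and by Deuschel and Zeitouni [9]. In a related last passage model, Basu and Ganguly [2] showed that optimal paths fluctuate diffusively under an upper tail deviation. This picture motivates our test, although the proofs do not use these results.

Counting collisions goes back to Goldreich and Ron [13]. Our moment inequality combines Maurey's exposure martingale [15] with one-sided differences as in [4]. Controlling norms after fixing a few entries is also the idea behind global hypercontractivity [11].

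## 3 The Mallows Model under the Ulam Distance and Testing

**The model.** A ranking $\pi\in\mathbb S_m$ puts item $i$ in position $\pi(i)$. Let $L(\pi)$ be the length of a longest increasing subsequence (LIS) of $\pi$. The Ulam distance is $m-L(\pi\pi_0^{-1})$. Write $\lambda=1/\phi$, and let $U$ be the uniform distribution. The model $\mathcal M_{\phi,\pi_0}$ has density
$$\lambda^{L(\pi\pi_0^{-1})}/Z_m,\qquad Z_m=\mathbb E_U\,\lambda^{L},$$
with respect to $U$.

**Testing.** We describe the alternative by its largest spread $\bar\phi$, which plays the role of $\phi_\epsilon$ in [6].

**Definition 1.** *A $(\bar\phi,\delta)$-test is a possibly randomized function of $k$ independent samples. It must accept $U$ with probability at least $1-\delta$, and reject every $\mathcal M_{\phi,\pi_0}$ with $\phi\le\bar\phi$ with probability at least $1-\delta$.*

**Conventions.** Fix any $\phi_0<1$. All spreads lie in $(0,\phi_0]$. The positive constants $c,C$ depend only on $\phi_0$ and may change between occurrences. We assume that $m$ is large in terms of $\phi_0$ and $\delta$, and all $o(1)$ terms are uniform in the spread. We write $(n)_s=n(n-1)\cdots(n-s+1)$.

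## 4 Uniformity Testing Algorithm

We first describe the idea informally. A sample keeps about $\ell\asymp\sqrt{m/\phi}$ items in their central order and scatters the others. The relative position of a kept item differs from its central one by about $\ell^{-1/2}$. We therefore divide the positions into $B\asymp\sqrt\ell$ bins.

Two samples share about $\ell^2/m\asymp1/\phi$ kept items, and these tend to fall in the same bin in both. The number of accidental collisions has standard deviation about $\sqrt{m/B}$. Summed over all pairs of $k$ samples, the signal is of order $k^2/\phi$ and the noise is of order $k\sqrt{m/B}$. They balance at $k\asymp m^{3/8}\phi^{9/8}$.

**Algorithm 1** Binned collision test (BINS)

1. **Input:** spread bound $\bar\phi$, significance $\delta$. Replace $\bar\phi$ by $\max\{\bar\phi,1/m\}$.
2. Let $B=\lceil c_0(m/\bar\phi)^{1/4}\rceil$. Take $k=\max\{2,\lceil C_0m^{3/8}\bar\phi^{9/8}\rceil\}$ samples $\pi_1,\dots,\pi_k$.
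3. For each $a\le k$, draw $m$ independent uniform numbers in $[0,1]$. Let $X_i^a$ be the $\pi_a(i)$-th smallest.
4. Let $Y$ be the number of triples $(i,a,b)$ with $a<b$ and $\lceil BX_i^a\rceil=\lceil BX_i^b\rceil$.
5. **Accept** if $Y\le\binom k2\frac mB+\sqrt{\binom k2\frac m{B\delta}}$, and **reject** otherwise.

**Theorem 2.** *For every $\delta\in(0,1/2)$ there are $c_0,C_0>0$, depending only on $\phi_0$ and $\delta$, such that Algorithm 1 is a $(\bar\phi,\delta)$-test.*

The proof is in Appendix B. The role of the kept items is played there by the items that belong to every LIS. The running time is $O(km\log m)$.

The algorithm takes exactly two samples when $\bar\phi$ is below a constant multiple of $m^{-1/3}$. At that scale, the picture above has only about $m^{1/3}$ shared kept items. This is far shorter than the common subsequence of length about $2\sqrt m$ that two uniform rankings have by chance. For this reason we use positions, whereas the two-sample test of [6] uses the distance between the samples.

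## 5 A Matching Lower Bound

Let $P_k$ be the law of $k$ samples from $\mathcal M_{\phi,\pi_0}$, where one uniformly random $\pi_0$ is used for all of them.

**Theorem 3.** *For all $k\ge1$,*
$$d_{TV}(P_k,U^{\otimes k})\le C\,k\,m^{-3/8}\phi^{-9/8}.$$

The proof is in Appendix D. A $(\phi,\delta)$-test forces the left side to be at least $1-2\delta$. Together with Theorem 2, this gives the following.

**Corollary 4.** *For fixed $\phi_0<1$ and $\delta\in(0,1/2)$, the least number of samples of a $(\bar\phi,\delta)$-test is $\Theta(\max\{1,m^{3/8}\bar\phi^{9/8}\})$, uniformly over $\bar\phi\le\phi_0$. Moreover, $d_{TV}(P_2,U^{\otimes2})$ tends to 1 if $\phi m^{1/3}\to0$, and to 0 if $\phi m^{1/3}\to\infty$.*

The standard second moment method reduces Theorem 3 to bounding $\mathbb E_\tau g(\tau)^k$. Here $g(\tau)=\mathbb E_\pi[f(\pi)f(\pi\tau)]$, and $f$ is the density of the model. This expectation involves $2k$ dependent LIS problems.

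Our starting point is that switching two entries of $\tau$ matters only when *both* optimal subsequences use one of them. The effect of a switch is therefore bounded by a function of the same form as $g$, in which the subsequences are forced through specified entries. Repeating this step gives a family of nonnegative functions. The next lemma lets us bound their $k$-th moments using only their means.

View a permutation as a set of cells (row, column). A *matching* is a set of cells with distinct rows and distinct columns. *Switching* $(i,v)$ and $(j,v')$ replaces them by $(i,v')$ and $(j,v)$. For $F:\mathbb S_N\to[0,\infty)$ and a matching $A$, put $F(A)=\mathbb E[F(\tau)\mid\tau\supseteq A]$, with $\tau$ uniform. Fix $k\ge2$ and define
$$\|F\|_{Q,t}=\big(\mathbb E_A\,F(Q\cup A)^k\big)^{1/k},$$
where $A$ is a uniform matching of size $\min\{t,N-|Q|\}$ that avoids the rows and columns of $Q$.

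**Lemma 5.** *Let $F\ge0$, and let $\beta_t=\beta_0e^{\gamma t}$ with $\beta_0\ge\mathbb EF$. Suppose that every matching $Q$ with $2\le|Q|\le4$ has a function $F_Q\ge0$ on $\{\tau\supseteq Q\}$ and a number $\alpha(Q)\ge0$ such that:*

1. *$F(\tau)-F(\tau')\le F_Q(\tau)$ whenever $\tau'$ arises from $\tau\supseteq Q$ by switching two cells of $Q$;*
2. *$\|F_Q\|_{Q,t}\le\alpha(Q)\beta_t$ for all $t\ge0$.*

*Let $\bar\alpha=\max_Q\alpha(Q)$, and let $\sigma^2$ be the average of $\alpha(Q)^2$ over $|Q|=2$. If $\bar\alpha\le1/(10k)$ and $3k\sigma^2\le\gamma\le1/20$, then $\|F\|_{\emptyset,t}\le\beta_t$ for all $t$.*

The proof is in Appendix C. The growth rate $\gamma$ depends on the average effect of a switch, while the largest effect only has to be below $1/(10k)$. This is why no logarithmic factor is lost in Theorem 3.

## 6 Conclusion and Future Work

Under the Ulam distance, uniformity testing at a fixed spread takes $\Theta(m^{3/8})$ rankings, and two rankings suffice only when the spread is $O(m^{-1/3})$. The same sample complexity holds, up to constants, under central differential privacy with a fixed budget, by the batching reduction of [7] that is also used in [6]. The optimal dependence on the privacy budget remains open, in both the central and the local model.

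Our constants deteriorate as $\phi_0\to1$. In particular, we do not determine the sample complexity for alternatives at total variation distance $1/2$ from uniform, whose spread tends to 1. It would also be interesting to find the limiting power of the best two-sample test when $\phi m^{1/3}$ converges.

# Supplementary Material

## A The Partition Function

Define
$$\theta=\lambda(1-\phi)^2,\qquad\kappa=\frac{1+\phi}{1-\phi},\qquad\Lambda_n=\sum_s\binom ns\frac{\theta^s}{s!}.$$
Thus $\Lambda_n$ is the expectation of $\sum_S\theta^{|S|}$, summed over the increasing subsequences $S$ of a uniform permutation of length $n$. Let $\nu(s)=\binom ms\theta^s/(s!\,\Lambda_m)$, and from now on let $\ell$ denote the mean of $\nu$.

**Lemma 6.**

*(a) For all $n\ge0$ and $\phi\in(0,1)$, $(1-\phi)Z_n\le\Lambda_n\le Z_n$.*

*(b) The distribution $\nu$ is that of a sum of $m$ independent Bernoulli variables, and $c\min\{m,\sqrt{\lambda m}\}\le\ell\le\sqrt{\lambda m}$. If $\lambda\le m^{1/4}$, then $\ell=(1-o(1))\sqrt{\theta m}$.*

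*(c) Under $\mathcal M_{\phi,\mathrm{id}}$, we have $\mathbb EL\ge\kappa\ell-C\sqrt\ell$ and $\mathbb P(L>C\ell)\le e^{-\ell}$.*

*Proof.* (a) Let $y_1\ge y_2\ge\cdots$ be the Robinson–Schensted shape of a uniform permutation of length $n$, padded with zeros. Then $y_1=L$, and the law of the shape is invariant under transposition [18]. Write $u=j-i$ for the content of the box in row $i$ and column $j$. Fujii, Kanno, Moriyama and Okada [12] proved that, for every $r\ge0$,
$$\mathbb E\sum_{\text{boxes}}\ \prod_{h=0}^{r-1}(u^2-h^2)=\frac{(2r)!}{(r+1)!^2}\,(n)_{r+1}.$$
Since $\theta=\lambda+\lambda^{-1}-2$, expanding a Chebyshev polynomial at 1 gives
$$\frac{\lambda^u+\lambda^{-u}}2=\sum_{r\ge0}\frac{\theta^r}{(2r)!}\prod_{h=0}^{r-1}(u^2-h^2).$$
Combine these two identities with the symmetry of the shape, and then sum along each row:
$$\Lambda_n=1+\theta\,\mathbb E\sum_{\text{boxes}}\lambda^u=(1-\phi)\,\mathbb E\sum_{i\ge1}\lambda^{y_i-i+1}.$$
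The last sum lies between $\lambda^{y_1}$ and $\lambda^{y_1}/(1-\phi)$.

(b) The quantity $\Lambda_m$ is the Laguerre polynomial of degree $m$ evaluated at $-\theta$. Its $m$ zeros in $\theta$ are negative reals, which gives the Bernoulli representation. Summing $(s+1)^2\nu(s+1)=\theta(m-s)\nu(s)$ gives $\mathbb E_\nu s^2=\theta(m-\ell)$. Since the variance is at most $\ell$,
$$\ell^2\le\theta(m-\ell)\le\ell^2+\ell.$$
The estimates follow.

(c) As a function of $\ln\lambda$, $\ln\theta$ is concave with derivative $\kappa$. Replacing $\lambda$ by $\lambda e^t$ therefore multiplies $\theta$ by at most $e^{\kappa t}$. For $t\ge\frac12\ln\phi_0$, parts (a) and (b) give
$$\mathbb Ee^{tL}\le C\,\mathbb E_\nu e^{\kappa ts}\le C\exp\big(\ell(e^{\kappa t}-1)\big).\tag{1}$$
Apply Jensen's inequality with $t=-\ell^{-1/2}$, and Markov's inequality with $t=1$. ∎

For fixed $\phi$, (1) also shows that $L\ge(\lambda^{1/2}+\lambda^{-1/2}-o(1))\sqrt m$ with probability tending to 1. Under $U$, $L/\sqrt m\to2$ in probability [18]. This justifies the remark in the introduction about a known center.

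## B Proof of Theorem 2

Under the null hypothesis, the $X_i^a$ are independent and uniform. The collision indicators are then pairwise independent with mean $1/B$. By Chebyshev's inequality, the algorithm rejects with probability at most $\delta$.

Now let the true spread be $\phi\le\bar\phi$, and let $\lambda,\theta,\ell$ refer to $\phi$. By symmetry, take $\pi_0=\mathrm{id}$. The vector $X\in[0,1]^m$ obtained from one sample has density $\lambda^{L(X)}/Z_m$.

Let $L_{-i}$ and $L_{-ij}$ be the LIS lengths after deleting the indicated items. Call $i$ *pivotal* if $L_{-i}<L$, that is, if $i$ belongs to every LIS. Call two items $i,j$ *competing* if neither is pivotal but $L_{-ij}<L$.

In the *planted model* $\mathbb P'$, we draw $s\sim\nu$, then a uniform $s$-set $S$ of items, and then a uniform $X$ conditioned to increase on $S$. The pair $(S,X)$ has density $\theta^{|S|}\,\mathbb I\{X\text{ increases on }S\}/\Lambda_m$.

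**Claim 7.** *Let $I$ be a set of $r\in\{1,2\}$ items, and let $E$ be an event determined by $(X_i)_{i\in I}$. Then*
$$\mathbb P(E,\text{ some LIS contains }I)\le(1-\phi)^{-7}\,\mathbb P'(E,\ I\subseteq S)\le(1-\phi)^{-7}(\ell/m)^r.$$

*Proof.* If $X$ increases on $I$, the points $(i,X_i)$, $i\in I$, determine $r+1$ boxes before, between and after them. If some LIS contains $I$, then $L$ equals $r$ plus the sum of the LIS lengths in these boxes.

Under the uniform measure, condition on these $r$ points and on the numbers $N_j$ of points in the boxes. The patterns in the boxes are independent uniform permutations. By Lemma 6(a), the probability in question is at most
$$\frac{\lambda^r}{(1-\phi)^{r+1}\Lambda_m}\,\mathbb E_U\Big[\mathbb I\{E,\ X\text{ increases on }I\}\prod_j\Lambda_{N_j}\Big]=\frac{\mathbb P'(E,\ I\subseteq S)}{(1-\phi)^{3r+1}}.$$
Finally, $\mathbb P'(I\subseteq S)=\mathbb E_\nu(s)_r/(m)_r\le(\ell/m)^r$, by the Bernoulli representation and Cauchy–Schwarz. ∎

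**Claim 8.** *The number $V$ of pivotal items satisfies $\mathbb EV\ge c\ell$. If $\lambda\ge m^{1/4}$, then $\mathbb EV\ge(1-o(1))\ell$. The expected number of competing pairs is at most $Cm$.*

*Proof.* Put $D=L-V$. The $h$-th elements of two LISs are either equal or form a decreasing pair. Taking the earlier one for each $h$ gives another LIS, and so does taking the later one. Hence there are a leftmost and a rightmost LIS, and they share exactly the pivotal items. In particular, $X$ has disjoint increasing subsequences of lengths $L$ and $D$.

The van den Berg–Kesten–Reimer inequality on $[0,1]^m$ says that two events are witnessed on disjoint sets of coordinates with probability at most the product of their probabilities [1]. It gives
$$\mathbb P_U(L\ge l,\ D\ge d)\le\mathbb P_U(L\ge l)\,\mathbb P_U(L\ge d).$$
Since $\lambda^L$ is a nonnegative combination of the indicators $\mathbb I\{L\ge l\}$, we obtain $\mathbb P(D\ge d)\le\mathbb P_U(L\ge d)$. We have $\mathbb E_UL\le2\sqrt m$ [18] and $\mathbb P_U(L\ge d)\le\binom md/d!$. Thus $\mathbb ED\le2\sqrt m$ and $\mathbb ED^2\le Cm$.

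By Lemma 6(c), $\mathbb EV\ge\kappa\ell-2\sqrt m-C\sqrt\ell$. If $\lambda\ge m^{1/4}$, then $\sqrt m=o(\ell)$. Otherwise,
$$\kappa\ell=(1-o(1))(\lambda^{1/2}+\lambda^{-1/2})\sqrt m\ge(2+c)\sqrt m.$$
This proves both bounds on $\mathbb EV$.

A competing pair meets every LIS. So one member $i$ is among the $D$ non-pivotal items of a fixed LIS. The other is among the $D$ non-pivotal items of a fixed LIS that avoids $i$. There are therefore at most $D^2$ such pairs. ∎

Let $\Phi_i=e_{\lceil BX_i\rceil}-\mathbf 1/B\in\mathbb R^B$, so that $\|\Phi_i\|\le1$. Let $\Phi=(\Phi_i)_{i\le m}$ have mean $\mu$ and covariance matrix $\Sigma$. Split $\Phi=\Phi'+\Phi''$, where
$$\Phi'_i=(1-\phi)\,\mathbb I\{i\text{ is pivotal}\}\,\Phi_i,\qquad\Phi''_i=\lambda^{L_{-i}-L}\,\Phi_i.$$
The factor $\lambda^{L_{-i}-L}$ cancels the dependence of the density on $X_i$. Hence $\mathbb E\Phi''=0$ and $\mu=\mathbb E\Phi'$. Let $\Sigma',\Sigma''$ be the covariance matrices of the two parts, and put $\zeta=\ell^2/m\ge c/\bar\phi$.

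**The mean.** Let $b(i)=\lceil Bi/m\rceil$, and let $d_i$ be the distance from $i/m$ to the nearest multiple of $1/B$. In the planted model, condition on $s$ and on $i\in S$. The rank $J$ of $i$ in $S$ is one plus a hypergeometric variable, and $X_i\sim\mathrm{Beta}(J,s+1-J)$ given $J$. It follows that $(X_i-i/m)^2$ has conditional mean at most $C/s$. By Claim 7 and Markov's inequality,
$$\sum_i\mathbb P\big(i\text{ is pivotal},\ \lceil BX_i\rceil\ne b(i)\big)\le\frac Cm\sum_i\min\{\ell,d_i^{-2}\}\le CB\sqrt\ell\le Cc_0\ell.$$
Therefore $\sum_i\mu_{i,b(i)}\ge(1-\phi)\big((1-1/B)\,\mathbb EV-Cc_0\ell\big)$. For small $c_0$, Claim 8 and Cauchy–Schwarz give
$$\|\mu\|^2\ge c\zeta,\qquad\text{and}\qquad\|\mu\|^2\ge(1-Cc_0-o(1))\zeta\ \text{ if }\lambda\ge m^{1/4}.\tag{2}$$

**The covariance.** By Claim 7,
$$\|\Sigma'\|_F^2+\|\mu\|^4\le\|\Sigma'+\mu\mu^\top\|_F^2\le\sum_{i,j}\mathbb P(i,j\text{ are pivotal})^2\le(1-\phi)^{-14}(\zeta+\zeta^2).\tag{3}$$
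The diagonal blocks of $\Sigma''$ satisfy
$$0\preceq\Sigma''_{ii}\preceq\mathbb E[\lambda^{L_{-i}-L}\Phi_i\Phi_i^\top]\preceq\mathbb E_U[\Phi_i\Phi_i^\top]\preceq\mathrm{Id}/B,$$
so together they contribute at most $m/B$ to $\|\Sigma''\|_F^2$. For $i\ne j$ we have $\mathbb E[\lambda^{L_{-ij}-L}\Phi_i\Phi_j^\top]=0$, and hence
$$\Sigma''_{ij}=\mathbb E\big[(\lambda^{L_{-i}+L_{-j}-2L}-\lambda^{L_{-ij}-L})\,\Phi_i\Phi_j^\top\big].$$
The scalar factor has absolute value at most 1 if $i,j$ compete, and at most $\phi$ if both are pivotal. It vanishes otherwise. An item in a competing pair belongs to some LIS, so each pair competes with probability at most $C\ell/m$. Claims 7 and 8, with $\phi\zeta\le1$, now give
$$\|\Sigma''\|_F^2\le m/B+C\ell+C\phi^2\zeta^2\le m/B+C\ell.\tag{4}$$

**The power.** The algorithm's choices of $k$ and $B$ give
$$\frac{\sqrt{m/B}}{k\zeta}\le\frac C{\sqrt{c_0}\,C_0},\qquad\frac{\sqrt\ell}{k\zeta}\le\frac C{C_0^{2/3}},\qquad\frac{\|\Sigma'\|_F}{k\zeta}\le C\sqrt{c_0}+o(1).\tag{5}$$
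For the last bound, use (2) and (3) if $\lambda\ge m^{1/4}$. Otherwise use (3) and $k\ge C_0m^{3/32}$.

Since $\Sigma\preceq2\Sigma'+2\Sigma''$, the bounds (2), (4) and (5) show that $\xi=\|\Sigma\|_F/(k\|\mu\|^2)$ can be made arbitrarily small. To do so, first choose $c_0$ small, and then $C_0$ large.

The statistic $T=Y/\binom k2-m/B$ is the average of $\langle\Phi^a,\Phi^b\rangle$ over pairs of samples. Its mean is $\|\mu\|^2$, and
$$\mathbb V[T]=\frac{2\|\Sigma\|_F^2}{k(k-1)}+\frac{4\mu^\top\Sigma\mu}k\le4(\xi^2+\xi)\|\mu\|^4.$$
Thus $T>\|\mu\|^2/2$ with probability at least $1-\delta$. The rejection threshold for $T$ is at most $\frac2k\sqrt{m/(B\delta)}$. By (2) and (5), this is below $\|\mu\|^2/2$ when $C_0$ is large. ∎

## C Proof of Lemma 5

Write $u_t=\|F\|_{\emptyset,t}$. Fix $t\le N-2$; for larger $t$ we have $u_{t+1}=u_t$.

**Exposing one cell.** Draw a uniform matching $A$ of size $t$, a uniform free row $i$, and independent uniform free columns $v,v'$. Put
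$$H=F(A\cup\{(i,v)\}),\qquad H'=F(A\cup\{(i,v')\}).$$
If $v\ne v'$, draw a uniform free row $j\ne i$, and set $Q=\{(i,v),(j,v')\}$ and $Y=F_Q(A\cup Q)$. If $v=v'$, set $Y=0$. By hypothesis 1,
$$(H-H')_+\le\mathbb E[Y\mid A,i,v,v'].$$
Given $v\ne v'$, the matching $Q$ is uniform. Given $(i,v,j,v')$, the matching $A$ is uniform among those that avoid $Q$. Since $\mathbb E[H'\mid A,i,v]=F(A)$, hypothesis 2 gives
$$u_{t+1}\le u_t+\bar\alpha\beta_t.\tag{6}$$

Conditionally on $(A,i)$, convexity gives
$$\mathbb EH^k-(\mathbb EH)^k\le k\,\mathrm{Cov}(H,H^{k-1})\le k(k-1)\,\mathbb E[H^{k-2}(H-H')_+^2].$$
Therefore
$$u_{t+1}^k\le u_t^k+k^2\,\mathbb E[H^{k-2}Y^2].\tag{7}$$

**Fixing a few cells.** We show that
$$\|F\|_{R,t}\le u_t+10\bar\alpha\beta_t\qquad\text{whenever }|R|\le3.\tag{8}$$
Let $|R_0|\le2$, and let $e,e'$ be two free cells in the same row. Draw a uniform $\tau\supseteq R_0\cup\{e\}$. Obtain $\tau'\supseteq R_0\cup\{e'\}$ by switching $e$ with the cell $e''$ of $\tau$ in the column of $e'$. Expose $t$ uniformly chosen remaining rows, or all of them if fewer remain. The exposed parts of $\tau$ and $\tau'$ determine each other, and
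$$F(\tau)\le F(\tau')+F_{R_0\cup\{e,e''\}}(\tau).$$

Take conditional expectations given the exposed part, and then $L^k$ norms. By Jensen's inequality, the norm of the last term can only increase if we also reveal $e''$. Given $e''$, and whether its row was exposed, hypothesis 2 applies with time at most $t$. Hence
$$\|F\|_{R_0\cup\{e\},t}\le\|F\|_{R_0\cup\{e'\},t}+\bar\alpha\beta_t.$$

The same holds for two cells in one column. So the norms $\|F\|_{R_0\cup\{e\},t}$, over all free cells $e$, differ by at most $2\bar\alpha\beta_t$. Their $L^k$ average is $\|F\|_{R_0,t+1}$. Removing the cells of $R$ one at a time and then applying (6), we get $\|F\|_{R,t}\le u_t+9\bar\alpha\beta_{t+2}$. This implies (8), because $9e^{2\gamma}\le10$.

**The induction.** Return to (7), and condition on $(i,v,j,v')$ with $v\ne v'$. Complete $A\cup\{(i,v)\}$ to a uniform permutation. Let $R$ consist of its cells in row $i$, row $j$ or column $v'$, so that $|R|\le3$. Then $H=\mathbb E[F(A\cup R)\mid A]$.

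A given $R$ has the same probability for every $A$ that avoids it. Thus, given $R$, the matching $A$ is uniform among those that avoid $R$. By Jensen's inequality and (8), the conditional $L^k$ norm of $H$ is at most $u_t+10\bar\alpha\beta_t$. That of $Y$ is at most $\alpha(Q)\beta_t$.

If $u_t\le\beta_t$, Hölder's inequality in (7) now gives
$$u_{t+1}^k\le\beta_t^k\big(1+k^2(1+10\bar\alpha)^{k-2}\sigma^2\big)\le\beta_t^k(1+3k^2\sigma^2)\le\beta_{t+1}^k.$$
Since $u_0=\mathbb EF\le\beta_0$, the lemma follows. ∎

## D Proof of Theorem 3

We may assume that $k\ge2$ and $km^{-3/8}\phi^{-9/8}\le c_1$, for a small constant $c_1$. Put $\eta=\ell^{9/4}m^{-3/2}$. By Lemma 6(b),
$$\ell\le m^{2/3},\qquad\lambda\asymp\ell^2/m,\qquad\eta\le m^{-3/8}\phi^{-9/8},\qquad k\eta\le c_1.$$

### D.1 Forced subsequences

By Lemma 6(c), there is an integer $L^*\le C\ell$ with $\mathbb P(L>L^*)\le e^{-\ell}$. Define the density $f=\lambda^{\min\{L,L^*\}}/Z^*$. Its normalizing constant satisfies $Z^*\ge(1-e^{-\ell})Z_m\ge\Lambda_m/2$, and $f$ is within $e^{-\ell}$ of the model in total variation.

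Let $g(\tau)=\mathbb E_\pi[f(\pi)f(\pi\tau)]$, with $\pi$ uniform. For $k$ samples from $f$ around a uniform center, the likelihood ratio has second moment $\mathbb E_\tau g(\tau)^k$. Hence
$$d_{TV}(P_k,U^{\otimes k})\le ke^{-\ell}+\tfrac12\sqrt{\mathbb Eg^k-1}.\tag{9}$$

For a family $\mathcal P$ of disjoint subsets of $[m]$, let
$$f_{\mathcal P}(\pi)=\frac1{Z^*}\max\big\{\lambda^{|S|}:\ \pi\text{ increases on }S,\ |S|\le L^*,\ S\text{ meets every set in }\mathcal P\big\},$$
where an empty maximum is 0.

A *state* of depth $n$ is a list $\mathcal Q=(Q_1,\dots,Q_n)$ of matchings of sizes 2 to 4, no two of which share a row or a column. Let $\mathrm{row}(\mathcal Q)$ and $\mathrm{col}(\mathcal Q)$ be the families of their row sets and column sets. For $\tau$ containing all the $Q_h$, put
$$g_{\mathcal Q}(\tau)=\mathbb E_\pi\big[f_{\mathrm{col}(\mathcal Q)}(\pi)\,f_{\mathrm{row}(\mathcal Q)}(\pi\tau)\big].$$
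Then $g_\emptyset=g$, and $g_{\mathcal Q}=0$ if $n>L^*$. Write $\mathcal Q+Q$ for the state obtained by appending $Q$.

**Claim 9.** *If $\tau$ contains the cells of $\mathcal Q+Q$, and $\tau'$ arises by switching two cells of $Q$, then $g_{\mathcal Q}(\tau)-g_{\mathcal Q}(\tau')\le g_{\mathcal Q+Q}(\tau)$.*

*Proof.* Write $\tau'=\omega\tau$, where $\omega$ transposes the two columns. Let $a=f_{\mathrm{col}(\mathcal Q)}(\pi)$ and $b=f_{\mathrm{row}(\mathcal Q)}(\pi\tau)$. Let $a',b'$ be their values when $\pi$ is replaced by $\pi\omega$. This replacement is a measure-preserving involution, so
$$g_{\mathcal Q}(\tau)-g_{\mathcal Q}(\tau')=\mathbb E[a(b-b')]=\tfrac12\mathbb E[(a-a')(b-b')]\le\mathbb E[(a-a')_+(b-b')_+].$$
If $a>a'$, a set $S$ attaining $a$ must contain one of the two indices moved by $\omega$. Thus $(a-a')_+\le f_{\mathrm{col}(\mathcal Q+Q)}(\pi)$. In the same way, $(b-b')_+\le f_{\mathrm{row}(\mathcal Q+Q)}(\pi\tau)$. ∎

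### D.2 First moments

For $p,q\ge0$, define
$$\Gamma(p,q)=\frac t{(\sqrt t+|p-q|)^3},\qquad t=1+p+q.$$
Rescaling both arguments by the same factor in $[1/2,2]$ changes $\Gamma$ by at most a constant factor. Directly from the definition,
$$c\,e^{-(p+q)/16}\le\frac1{8t^2}\le\Gamma(p,q)\le\frac{C\sqrt{1+p}}{(\sqrt{1+p}+|p-q|)^2}.\tag{10}$$
The quantity $\sqrt t+|p-q|$ is subadditive in $z=(p,q)$, and $t$ is increasing. Hence $\min\{\Gamma(z),\Gamma(z')\}\le8\Gamma(z+z')$. This gives an inequality of the "3P" type used for heat kernels [3]:
$$\Gamma(z)\Gamma(z')\le8\,\Gamma(z+z')\big(\Gamma(z)+\Gamma(z')\big).\tag{11}$$

A *chain* is a set of cells that is strictly increasing in both coordinates. Given a chain $I$ of $r$ cells, multiply their coordinates by $\ell/m$ to obtain $z_1,\dots,z_r$. Put $z_0=(0,0)$ and $z_{r+1}=(\ell,\ell)$. For a large constant $C_1$, define
$$W(I)=\frac{(C_1\lambda)^r}{\Gamma(\ell,\ell)}\prod_{j=0}^r\Gamma(z_{j+1}-z_j).$$
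Set $W(I)=0$ if $I$ is not a chain.

For a state of depth $n$, give each of its cells $e=(i_e,v_e)$ an independent uniform label $x_e\in[m]$. Define
$$w(\mathcal Q)=16^n\,\mathbb E_x\sum_{I,J}W\big(\{(i_e,x_e)\}_{e\in I}\big)\,W\big(\{(v_e,x_e)\}_{e\in J}\big),$$
where $I$ and $J$ range over the subsets of $\bigcup_hQ_h$ that meet every $Q_h$.

**Claim 10.** *If $C_1$ is large enough, the mean of $g_{\mathcal Q}$ is at most $w(\mathcal Q)$.*

*Proof.* Both sides equal 1 when $n=0$, so assume $1\le n\le L^*$. We first prove a bound for one permutation. Fix $\pi$ on a set $R$ of at most $4n$ rows, and let $I$ be a chain of $r\ge n$ of the fixed cells. Let $L_I$ be the length of a longest chain in $\pi$ whose fixed cells are exactly $I$. We show that
$$\mathbb E\big[\lambda^{L_I}\mid\pi|_R\big]/Z^*\le W(I).\tag{12}$$

Let $(a_j,b_j)=(m/\ell)(z_{j+1}-z_j)$, so that $\sum_ja_j=\sum_jb_j=m$. The $j$-th box determined by $I$ has at most $a_j$ free rows and $b_j$ free columns. Given the numbers of free points in the boxes, their patterns are independent and uniform. Apply Lemma 6(a) in each box, and count increasing subsequences. With $m'=m-|R|$, the left side of (12) is at most
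$$\frac{(C\lambda)^r}{\Lambda_m}\sum_{s\le m'}\frac{\theta^s}{(m')_s}\sum_{s_0+\dots+s_r=s}\ \prod_j\binom{a_j}{s_j}\binom{b_j}{s_j}=(C\lambda)^r\sum_{s\le m'}\nu(s)\frac{(m)_s}{(m')_s}\,\Pi_s.$$
Here $\Pi_s$ is the inner sum divided by $\binom ms^2$, so $\Pi_s\le1$.

The ratio $(m)_s/(m')_s$ is at most $e^{2|R|}\le C^r$ when $s\le m/2$, and is always at most $2^m$. By Chernoff's bounds, $\nu$ puts mass at most $2e^{-\ell/8}$ outside $[\ell/2,2\ell]$, and at most $(2e\ell/m)^{m/2}$ above $m/2$. The terms with $s\notin[\ell/2,2\ell]$ therefore contribute at most $(C\lambda)^re^{-\ell/8}$. By the first inequality in (10), this is at most $W(I)/2$ for large $C_1$.

Now let $s\in[\ell/2,2\ell]$ and $\varrho=s/m\le1/2$. Write $\mathrm{Bin}$ and $\mathrm{Poi}$ for the binomial and Poisson mass functions. Stirling's formula gives $\mathrm{Bin}(m,\varrho;s)\ge c/\sqrt s$, and
$$\frac{\mathrm{Bin}(a,\varrho;u)}{\mathrm{Poi}(a\varrho;u)}=\frac{\mathrm{Poi}(a(1-\varrho);a-u)}{\mathrm{Poi}(a;a)}\le C.$$
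Consequently,
$$\Pi_s\le C^rs\sum_{s_0+\dots+s_r=s}\ \prod_j\mathrm{Poi}(a_j\varrho;s_j)\,\mathrm{Poi}(b_j\varrho;s_j).$$

With $h=(\sqrt p-\sqrt q)^2$, we have $\mathrm{Poi}(p;u)\,\mathrm{Poi}(q;u)=e^{-h}\,\mathrm{Poi}(\sqrt{pq};u)^2$. Also, $t\le2(1+h)(1+\sqrt{pq})$ and $(p-q)^2\le2ht$. It follows that
$$\sum_u\mathrm{Poi}(p;u)\,\mathrm{Poi}(q;u)\le C\,\Gamma(p,q),\qquad\max_u\mathrm{Poi}(p;u)\,\mathrm{Poi}(q;u)\le\frac{C\,\Gamma(p,q)}{\sqrt t}.$$
Some box has $t\ge2s/(r+1)$. Use the second bound for that box, and the first for all the others. This yields
$$\Pi_s\le C^r\sqrt\ell\,\prod_j\Gamma(z_{j+1}-z_j).$$
Since $1/\Gamma(\ell,\ell)=\sqrt{1+2\ell}$, we have proved (12).

To finish, let $\tau$ be uniform subject to containing the cells of $\mathcal Q$, and condition on the labels $x_e=\pi(v_e)=(\pi\tau)(i_e)$. The permutations $\pi$ and $\pi\tau$ are then independent, and each is uniform subject to its prescribed values. Apply (12) to each, summing over the possible sets of fixed cells that an optimal subsequence uses. The labels form a uniform injection. Its probability mass function is at most $2^{4n}$ times that of independent labels, which accounts for the factor $16^n$. ∎

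### D.3 Adding one constraint

**Claim 11.** *Let $\mathcal Q$ have depth $n\le L^*$ and $w(\mathcal Q)>0$. Then*
$$\max_Q\frac{w(\mathcal Q+Q)}{w(\mathcal Q)}\le C\eta,\qquad\operatorname*{avg}_{|Q|=2}\Big(\frac{w(\mathcal Q+Q)}{w(\mathcal Q)}\Big)^2\le\frac{C(n+1)\eta^2}m,$$
*where $Q$ ranges over the matchings that can be appended to $\mathcal Q$.*

*Proof.* Suppose that inserting a cell $(i,x)$ into the $j$-th box of a chain $I$ gives a chain. With $z=(\ell/m)(i,x)$, set
$$\rho_I(i,x)=8C_1\lambda\big(\Gamma(z-z_j)+\Gamma(z_{j+1}-z)\big).$$
In all other cases set $\rho_I(i,x)=0$. By (11), inserting a cell in a new row multiplies $W(I)$ by at most $\rho_I(i,x)$.

The nonzero entries in any row or column of the matrix $\rho_I$ lie in a single box. Summing the upper bound in (10) over a grid of mesh $\ell/m$, and using the symmetry of $\Gamma$, gives three estimates:

- every entry of $\rho_I$ is at most $C\lambda$;
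- every row average and column average is at most $C\lambda/\ell\le C\ell/m$;
- $m^{-2}\|\rho_I\|_F^2\le C(|I|+1)\lambda^2\ell^{-3/2}$.

By the second estimate and Schur's test, $\rho_I/m$ has operator norm at most $C\lambda/\ell$. Thus $K_{I,J}=\rho_I\rho_J^\top/m$ satisfies
$$\max_{i,v}K_{I,J}(i,v)\le\frac{C\lambda^2}\ell\le C\eta^{4/3},\qquad\frac{\|K_{I,J}\|_F^2}{m^2}\le\frac{C(|J|+1)\lambda^4}{\ell^{7/2}}\le\frac{C(|J|+1)\eta^2}m.\tag{13}$$

Each term of $w(\mathcal Q+Q)$ extends the two chains $I,J$ in a term of $w(\mathcal Q)$, using nonempty subsets $I',J'\subseteq Q$. There are at most $15^2$ choices of these subsets. Insert the elements of $I'\cup J'$ one at a time, and average over their labels in reverse order. An element used in one chain contributes a factor at most $C\ell/m$. An element used in both contributes at most $C\eta^{4/3}\le C$.

If $I'\cap J'=\emptyset$, there are at least two elements, so the total factor is at most $C(\ell/m)^2\le C\eta/\sqrt m$. Otherwise insert a shared element $(i,v)$ first. The total factor is then at most $CK_{I,J}(i,v)$. Hence
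$$\frac{w(\mathcal Q+Q)}{w(\mathcal Q)}\le\frac{C\eta}{\sqrt m}+C\sum_{(i,v)\in Q}\bar K(i,v),$$
where $\bar K$ is a convex combination of matrices $K_{I,J}$ with $|J|\le4n$, and does not depend on $Q$. A cell of a uniform two-cell matching $Q$ is uniform over at least $m^2/4$ free cells. Both bounds now follow from (13). ∎

### D.4 Completing the proof

Regard $g_{\mathcal Q}$ as a function of the bijection between the rows and columns left free by $\mathcal Q$. Put $\gamma_0=C_2k\eta^2/m$ for a large constant $C_2$. Then choose $c_1$ small enough that $m\gamma_0\le1$. We prove by downward induction on the depth $n$ that
$$\|g_{\mathcal Q}\|_{\emptyset,t}\le w(\mathcal Q)\,e^{(n+1)\gamma_0t}\qquad\text{for all }t\ge0.\tag{14}$$

If $n>L^*$, the function is zero. The same is true if $w(\mathcal Q)=0$, by Claim 10. Otherwise apply Lemma 5 with
$$F=g_{\mathcal Q},\quad F_Q=g_{\mathcal Q+Q},\quad\beta_0=w(\mathcal Q),\quad\gamma=(n+1)\gamma_0,\quad\alpha(Q)=3\,\frac{w(\mathcal Q+Q)}{w(\mathcal Q)}.$$

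Claim 10 gives $\beta_0\ge\mathbb EF$, and Claim 9 gives hypothesis 1. Hypothesis 2 follows from (14) at depth $n+1$, because the norms are constant for $t\ge m$ and $e^{m\gamma_0}\le3$. Claim 11 gives $3k\sigma^2\le\gamma$ by the choice of $C_2$. It also gives $\bar\alpha\le C\eta\le1/(10k)$ when $c_1$ is small. Finally, $\gamma\le(L^*+1)/m\le1/20$. This proves (14).

Taking $n=0$ and $t=m$, we obtain
$$\mathbb Eg^k\le\exp(C_2k^2\eta^2).$$
Since $k\eta\le c_1$ and $e^{-\ell}\le\eta$, inequality (9) gives
$$d_{TV}(P_k,U^{\otimes k})\le Ck\eta\le Ck\,m^{-3/8}\phi^{-9/8}.\qquad∎$$
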